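# Generative Adversarial Imitation Learning Escapes the Curse of Dimensionality of Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Adversarial Imitation Learning (GAIL) trains a policy against a reward function. When the reward is nonlinear in its parameters, the objective is nonconvex and nonconcave. We ask whether a stationary point can still be found at a cost independent of the number of parameters. We show: (1) For policies with bounded scores and arbitrary smooth rewards, an $\epsilon$-stationary point of the population objective can be found from $\tilde O(\epsilon^{-8})$ expert state-action pairs and $\exp(\tilde O(\epsilon^{-6}))$ gradient evaluations, in every dimension. (2) At least $\exp(\Omega(1/\epsilon))$ evaluations are necessary, even when the reward is quadratic in its parameters. (3) General smooth minimax optimization has no dimension-free guarantee. On Euclidean balls in $\mathbb R^d$ its query complexity is $\epsilon^{-\Theta(d)}$ for all $\epsilon$ below an absolute constant, and in infinite dimension approximate stationary points need not exist. The upper bounds come from running gradient descent and gradient ascent in opposite directions of time.

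## 1 Introduction

Imitation learning replaces a handcrafted reward by demonstrations. GAIL (Ho and Ermon, 2016) looks for a policy that no reward in a given class can distinguish from the expert.

Consider a Markov decision process (MDP) with an arbitrary state space and finitely many actions. Let $\pi_\omega$ be a policy with stationary state-action distribution $\rho_\omega$, let $\rho^*$ be the stationary distribution of the expert, and let $r_\theta$ be a reward. Write $J(\omega,\theta)=\mathbb E_{\rho_\omega}r_\theta$. The population problem is

$$
\min_{\omega\in\mathcal W}\max_{\theta\in\Theta}\;F(\omega,\theta)=J(\omega,\theta)-\mathbb E_{\rho^*}r_\theta+R_1(\omega)-R_2(\theta).\tag{1}
$$

Here $\mathcal W,\Theta$ are compact convex subsets of Euclidean spaces, and $R_1,R_2$ are known regularizers, possibly zero. The learner can simulate its own policies, but sees $\rho^*$ only through a demonstration.

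Chen et al. (2020) prove generalization bounds for GAIL with kernel and neural network rewards. For kernel rewards, which are linear in $\theta$, they also prove that alternating stochastic gradient updates reach a stationary point at a rate independent of the number of policy parameters. Their convergence theory does not cover neural network rewards, whose training they observe to be less stable.

Two difficulties arise for such rewards. First, without concavity there is no evident potential function. Stationary points exist by Brouwer's theorem, and searching for them directly takes time exponential in the dimension. Second, uniform convergence over a smooth reward class can require a number of demonstrations that grows with the dimension.

We show that GAIL overcomes both difficulties, while general minimax optimization cannot overcome the first.

- We give sample and computation bounds for (1) that do not depend on the dimension of either player. Only boundedness and smoothness are required of the reward (Theorems 1 and 2).
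- We determine the query complexity of general smooth minimax optimization up to a constant in the exponent (Theorem 3).
- We show that for GAIL an exponential dependence on $1/\epsilon$ is unavoidable (Theorem 4).

| Problem | Evaluations to reach an $\epsilon$-stationary point |
|---|---|
| GAIL with kernel reward (Chen et al., 2020) | $\mathrm{poly}(1/\epsilon)$ |
| GAIL with smooth reward | $\exp(\epsilon^{-\Theta(1)})$, in the worst dimension |
| General smooth minimax problem in $\mathbb R^d\times\mathbb R^d$ | $\epsilon^{-\Theta(d)}$ |

Later analyses of GAIL obtain stronger conclusions from more structure. Examples are networks near their linearization (Zhang et al., 2020), strong concavity (Guan et al., 2021), and a no-regret reward learner (Xu et al., 2024). Positive results for nonconcave minimax problems use conditions such as a small maximization domain (Ostrovskii et al., 2021) or a Kurdyka–Łojasiewicz property (Khan and Xu, 2026).

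The closest lower bounds are those of Daskalakis et al. (2021) for coupled constraints, and of Bernasconi and Castiglioni (2026) and Bernasconi et al. (2026) for products of cubes. They establish PPAD-hardness and exponential query complexity. To our knowledge, they concern accuracies that shrink with the dimension in the Euclidean normalization. Such results leave room for a dimension-free bound, and Theorems 2 and 4 show that both can hold for the same class. Theorem 3 excludes this for general minimax problems.

Our lower bound adapts a two-block gadget of Bernasconi and Castiglioni. It also uses the hidden path of Hirsch et al. (1989), embedded with a code as in Rubinstein (2016). The new step is a periodic use of the gadget, which needs only a constant number of copies. The topological idea in our upper bound is related to the linking argument of Rabinowitz (1978).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi$ for projection onto a convex set. The constants $c,C>0$ may change between occurrences. In upper bounds they depend only on the constants $B,\chi,\upsilon$ below. In lower bounds they are absolute.

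## 2 Generalization of GAIL

We measure stationarity by projected gradients, for both players.

**Definition 1.** A point $(\omega,\theta)$ is *$\epsilon$-stationary* if

$$
\mathcal G(\omega,\theta):=\|\omega-\Pi_{\mathcal W}(\omega-\nabla_\omega F)\|+\|\theta-\Pi_\Theta(\theta+\nabla_\theta F)\|\le\epsilon .
$$

The definition uses the population objective, so a guarantee on $\mathcal G$ includes generalization.

**Assumption 1.** The demonstration is a stationary sequence with marginal $\rho^*$. Its $\beta$-mixing coefficients satisfy $\beta(k)\le\beta_0\exp(-\beta_1k^\alpha)$, with $\beta_0\ge1$ and $\beta_1,\alpha>0$.

**Assumption 2.** For every $\omega$ and every initial state-action pair, the distribution after $t$ steps of $\pi_\omega$ is within $\chi\upsilon^t$ of $\rho_\omega$ in total variation, where $\upsilon<1$. The score $\psi_\omega(s,a)=\nabla_\omega\log\pi_\omega(a|s)$ has norm at most $B$ and is $B$-Lipschitz in $\omega$.

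These are mixing and score conditions of the kind used by Chen et al. (2020). We replace their kernel reward by the following condition.

**Assumption 3.** The functions $\theta\mapsto r_\theta(s,a)$, $R_1$ and $R_2$ are bounded by $B$. Their gradients are bounded by $B$ and are $B$-Lipschitz.

**Theorem 1 (Main Result).** *Suppose Assumptions 1–3 hold, and let $\epsilon,\delta\in(0,1/2)$. Set*

$$
n=\Big\lceil C\Big(\frac{\log(1/\epsilon)}{\epsilon^{8}}+\frac{\log(1/\delta)}{\epsilon^{2}}\Big)\Big\rceil,\qquad
\zeta=\Big\lceil\Big(\frac1{\beta_1}\log\frac{4\beta_0n}{\delta}\Big)^{1/\alpha}\Big\rceil .
$$

*Given a demonstration of length $n\zeta$, the algorithm of Section 3.1 returns an $\epsilon$-stationary point of (1) with probability at least $1-\delta$. The constant $C$ does not depend on the dimensions of $\mathcal W$ and $\Theta$.*

**Proof Sketch.** Descent lowers $F$ and ascent raises it, so their progress does not ordinarily add up. It does add up if the ascent runs backward in time. Fix initial parameters $\omega^\circ,\theta^\circ$, write $z_k=(\omega_k,\theta_k)$, and consider the system

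$$
\begin{aligned}
\omega_1&=\omega^\circ,&\qquad\omega_{k+1}&=\Pi_{\mathcal W}\big(\omega_k-\eta\,u_k(z_k)\big),\\
\theta_K&=\theta^\circ,&\qquad\theta_{k-1}&=\Pi_\Theta\big(\theta_k+\eta\,v_k(z_k)\big),
\end{aligned}\qquad k=1,\dots,K.\tag{2}
$$

The maps $u_k,v_k$ approximate the two gradients.

**Lemma 1.** *Let $\nabla F$ be $L$-Lipschitz, let $\eta\le\min\{1,1/(2L)\}$, and let $u_k,v_k$ be continuous. Then (2) has a solution, and every solution satisfies*

$$
\sum_{k=1}^K\mathcal G(z_k)^2\le\frac{8(\max F-\min F)}{\eta}+12\sum_{k=1}^Ke_k^2,
$$

*where $e_k^2=\|u_k(z_k)-\nabla_\omega F(z_k)\|^2+\|v_k(z_k)-\nabla_\theta F(z_k)\|^2$.*

Thus some $\epsilon$-stationary point is only $O(\epsilon^{-2})$ gradient steps away for each player. The system is circular, however, since each player needs the other's later iterates.

We break the circle by guessing the policy steps. There are few possibilities, because the policy gradients of all rewards lie near one subspace of small dimension. Define the Fisher matrix and a spectral truncation of it by

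$$
\Sigma(\omega)=\mathbb E_{\rho_\omega}[\psi_\omega\psi_\omega^\top],\qquad S(\omega)=\varphi(\Sigma(\omega)),\qquad\varphi(t)=\min\{1,(t/\tau^2-1)_+\}.
$$

**Lemma 2.** *The matrix $S(\omega)$ has rank at most $B^2/\tau^2$. For every $\theta$,*

$$
\|(I-S(\omega))\nabla_\omega J(\omega,\theta)\|\le C\tau .
$$

*Moreover, $\|\varphi(A)-\varphi(A')\|_F\le\tau^{-2}\|A-A'\|_F$ for symmetric $A,A'$.*

With $\tau\asymp\epsilon$, we can list $\exp(\tilde O(\epsilon^{-6}))$ policy paths before seeing the demonstration. One of them is close to a solution of (2). Each policy path determines a reward path, so a union bound over the list replaces uniform convergence over $\Theta$. Appendix A gives the proof. ∎

**Example: Neural Network Reward and Policy.** Consider $\tanh$ networks of fixed depth, with inputs of bounded norm and weight matrices of bounded spectral norm. Measure parameters in the Frobenius norm. Since $\|a\odot a'\|\le\|a\|\|a'\|$, the first two derivatives of each layer are bounded independently of its width. By the chain rule, such a reward satisfies Assumption 3, and a softmax policy with such logits satisfies the score conditions. Given the mixing conditions, Theorem 1 holds with no dependence on the widths.

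**Remark 1 (Scope of stationarity).** Stationarity is necessary for a local equilibrium, but does not by itself bound the distance to the expert. Some instances have trivial stationary points, such as a deep reward network with all weights zero. The theorem applies to every compact convex $\Theta$, including a neighborhood of pretrained weights that excludes these points. We constrain both players because, if $\omega$ is free and $F$ is bounded, one can reach stationarity by simply maximizing over both variables.

## 3 Computation of GAIL

### 3.1 Forward-Backward Search

Let $\tau=c\epsilon$ for a small $c$, and choose a constant $\eta$ as in Lemma 1. Set

$$
K=\lceil\tau^{-2}\rceil,\qquad\xi=\tau^{5K},\qquad M=C\tau^{-6}\log(1/\tau),\qquad b=\lceil M+\log(8/\delta)\rceil .
$$

Keep every $\zeta$-th expert pair. Form batches $\mathcal D_1,\dots,\mathcal D_K$ of size $b$ and a validation batch of size $Kb$. Define

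$$
\begin{aligned}
u_k(\omega,\theta)&=S(\omega)\nabla_\omega J(\omega,\theta)+\nabla R_1(\omega),\\
v_k(\omega,\theta)&=\nabla_\theta J(\omega,\theta)-\frac1b\sum_{x\in\mathcal D_k}\nabla_\theta r_\theta(x)-\nabla R_2(\theta).
\end{aligned}\tag{3}
$$

Whenever the algorithm needs $\Sigma$ or $\nabla J$, it estimates it within $\xi$ from fresh rollouts.

1. **List policy paths.** Grow a tree with $K$ levels and root $\tilde\omega_1=\omega^\circ$. At a node $\tilde\omega_k$, compute the empirical Fisher matrix $\hat\Sigma$. Let $V$ be the span of its eigenvectors with eigenvalue above $\tau^2$. Take a grid in $V$ that approximates, within $\xi$, every vector of $V$ with norm at most $C$, where $C$ bounds $\|\nabla_\omega J\|$. For each grid point $p$, create the child $\Pi_{\mathcal W}(\tilde\omega_k-\eta p-\eta\nabla R_1(\tilde\omega_k))$.
2. **Train rewards backward.** For each path from the root to a leaf, set $\tilde\theta_K=\theta^\circ$ and run the second line of (2) with the estimated $v_k$. Each resulting pair $(\tilde\omega_k,\tilde\theta_k)$, $1\le k\le K$, is a candidate.
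3. **Validate.** Estimate $\mathcal G$ at each candidate, using the validation batch for the expert term. Return the candidate with the smallest estimate.

**Theorem 2.** *The algorithm uses $\exp(C\epsilon^{-6}\log(1/\epsilon))\,\mathrm{polylog}(1/\delta)$ simulator steps, gradient evaluations, projections and vector operations.*

### 3.2 Lower Bounds

Lemma 1 holds for every smooth function, which might suggest that Theorem 2 does too. It does not. Let $\mathcal F_d$ contain the functions $f$ on the product of two unit balls in $\mathbb R^d$ with $|f|\le1$, $\|\nabla f\|\le1$ and a $1$-Lipschitz gradient. Stationarity is as in Definition 1. A query returns $f$ and $\nabla f$ at one point.

**Theorem 3.** *There are absolute constants $c,C,\epsilon_0,d_0>0$ with the following properties.*

*(i) Let $d\ge d_0$ and $\epsilon\le\epsilon_0$. Any randomized algorithm that finds an $\epsilon$-stationary point of every $f\in\mathcal F_d$ with probability at least $1/2$ needs $\epsilon^{-cd}$ queries. Conversely, $(C/\epsilon)^{2d}$ queries suffice.*

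*(ii) On the product of two unit balls in $\ell_2$, some function with the same bounds has no $\epsilon_0$-stationary point.*

Part (ii) is a minimax counterpart of the Lipschitz maps without approximate fixed points of Lin and Sternfeld (1985).

**Theorem 4.** *For every small $\epsilon$, there is a family of GAIL problems that satisfy Assumptions 1–3 with absolute constants. They have two actions, $O(1/\epsilon)$ states and parameters, and a reward of degree two in $\theta$. Any algorithm that finds an $\epsilon$-stationary point of each member with probability at least $1/2$ must evaluate the policy or its gradient at $e^{c/\epsilon}$ parameters. This holds even if it knows the MDP, the expert and the reward model.*

**Proof Sketch.** We hide a very long curve in a ball and push a variable $w$ along it. A bounded potential cannot keep pushing for so long, so we add pairs $(x,y)$ with one member for each player.

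A pair is coupled by $\frac\kappa2\|x-y\|^2$. Unless it solves a hard fixed-point problem, its members stay apart while $\kappa$ is near zero. The derivative of its value in $\kappa$ is therefore positive there, and it is never negative. Yet the value is nearly zero for both very negative and very positive $\kappa$. We can thus raise $\kappa$, switch the pair off, reset $\kappa$, and repeat. This gives a bounded periodic function whose derivative is positive at every equilibrium that is easy to find. A constant number of such functions drive $w$ to the end of the curve. Appendix B gives the proof. ∎

## 4 Discussions

The results separate GAIL from generative adversarial networks with deterministic generators. Our hard function has the form $\langle\Phi(X),\Psi(Y)\rangle$. This is the objective for a generator with output $\Phi(X)$, data at the origin, and discriminator $a\mapsto\langle a,\Psi(Y)\rangle$. It requires exponentially many queries in the dimension at constant accuracy. A policy with a bounded score avoids this because its Fisher matrix has bounded trace.

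The algorithm settles a complexity question and is not meant for practice. We have not optimized the sample exponent $8$. The logarithm of the evaluation complexity of GAIL lies between $\Omega(\epsilon^{-1})$ and $\tilde O(\epsilon^{-6})$, and its exact order is open. We also count simulator steps as computation. Reducing them separately is a natural next problem.

## Appendix A. Proofs of Theorems 1 and 2

We use three standard facts.

- The ratio $\|x-\Pi(x-\eta p)\|/\eta$ is nonincreasing in $\eta>0$, for $x$ in the convex set (Calamai and Moré, 1987).
- Any $n$ terms of a stationary $\beta$-mixing sequence, spaced $\zeta$ apart, are within $n\beta(\zeta)$ of an independent sample in total variation (Yu, 1994).
- The mean $\bar Z$ of $b$ independent centered Euclidean vectors of norm at most $A$ satisfies $\mathbb P(\|\bar Z\|\ge t)\le2e^{-bt^2/(2A^2)}$ (Pinelis, 1994).

Integrating the last bound gives

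$$
\mathbb E\exp\big(b\|\bar Z\|^2/(6A^2)\big)\le2.\tag{4}
$$

### A.1 Regularity and Simulation

**Lemma 3.** *We have $\nabla_\omega J=\mathbb E_{\rho_\omega}[\psi_\omega Q_{\omega,\theta}]$ for a function with $\|Q_{\omega,\theta}\|_\infty\le C$. The maps $\nabla J$, $\nabla F$, $\mathcal G$ and $\Sigma$ are bounded by $C$ and are $C$-Lipschitz, with $\Sigma$ measured in the Frobenius norm. At a given point, $\Sigma$ and $\nabla J$ can be estimated within $\xi$, with probability $1-p$, from $C\xi^{-3}\log(2/p)$ simulator steps.*

*Proof.* Let $P_\omega$ be the state-action transition operator on bounded functions, with the supremum norm. The score bound gives $\|P_\omega-P_{\omega'}\|\le B\|\omega-\omega'\|$. By mixing, $Z_\omega=\sum_{t\ge0}(P_\omega^t-\mathbf 1\rho_\omega)$ is bounded by $C$. Since $(I-P_\omega)Z_\omega=I-\mathbf 1\rho_\omega$,

$$
\rho_{\omega'}-\rho_\omega=\rho_{\omega'}(P_{\omega'}-P_\omega)Z_\omega .\tag{5}
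$$

Hence $\rho_\omega$ is Lipschitz in total variation. The identity $Z_\omega+\mathbf 1\rho_\omega=(I-P_\omega+\mathbf 1\rho_\omega)^{-1}$ then shows that $Z_\omega$ is Lipschitz.

Apply (5) to $r_\theta$ and let $\omega'\to\omega$. This gives the gradient formula with $Q_{\omega,\theta}=Z_\omega r_\theta$. Also $\nabla_\theta J=\mathbb E_{\rho_\omega}\nabla_\theta r_\theta$. Every factor in these formulas and in $\Sigma$ is bounded and Lipschitz. The claim for $\mathcal G$ follows because projections are nonexpansive.

For estimation, take a rollout $x_0,\dots,x_{2\ell}$ with $\ell=\lceil C\log(1/\xi)\rceil$, and form

$$
\psi_\omega(x_\ell)\psi_\omega(x_\ell)^\top,\qquad\nabla_\theta r_\theta(x_\ell),\qquad\psi_\omega(x_\ell)\sum_{t=\ell}^{2\ell}r_\theta(x_t).
$$

These estimate $\Sigma$, $\nabla_\theta J$ and $\nabla_\omega J$. Their norms are at most $C\ell$. By mixing and $\mathbb E_{\rho_\omega}\psi_\omega=0$, their biases are at most $C\ell\upsilon^\ell\le\xi/4$. Averaging $C\ell^2\xi^{-2}\log(2/p)$ independent rollouts suffices. ∎

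### A.2 Proof of Lemma 1

The right sides of (2), together with the two boundary conditions, define a continuous map from $(\mathcal W\times\Theta)^K$ to itself. Brouwer's theorem gives a fixed point. The remaining two equations define $\omega_{K+1}$ and $\theta_0$.

Put $d_k=\omega_{k+1}-\omega_k$ and $d_k'=\theta_{k-1}-\theta_k$. Let $e_{k,1},e_{k,2}$ be the two error norms in $e_k^2$. The projection inequality gives $\langle u_k(z_k),d_k\rangle\le-\|d_k\|^2/\eta$. By smoothness,

$$
F(\omega_{k+1},\theta_k)\le F(z_k)-\frac{3\|d_k\|^2}{4\eta}+e_{k,1}\|d_k\|\le F(z_k)-\frac{\|d_k\|^2}{2\eta}+\eta e_{k,1}^2 .
$$

In the same way,

$$
F(\omega_k,\theta_{k-1})\ge F(z_k)+\frac{\|d_k'\|^2}{2\eta}-\eta e_{k,2}^2 .
$$

The potential $\mathcal E_k=F(\omega_k,\theta_{k-1})$ therefore satisfies

$$
\mathcal E_k-\mathcal E_{k+1}\ge\frac{\|d_k\|^2+\|d_k'\|^2}{2\eta}-\eta e_k^2 .
$$

Since $\eta\le1$, we have $\mathcal G(z_k)\le(\|d_k\|+\|d_k'\|)/\eta+e_{k,1}+e_{k,2}$. Squaring gives

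$$
\mathcal G(z_k)^2\le8(\mathcal E_k-\mathcal E_{k+1})/\eta+12e_k^2 .
$$

Sum over $k$. ∎

### A.3 Proof of Lemma 2

Since $\operatorname{tr}\Sigma\le B^2$, at most $B^2/\tau^2$ eigenvalues exceed $\tau^2$. For a unit vector $e$, Lemma 3 and the Cauchy–Schwarz inequality give

$$
\langle(I-S)e,\nabla_\omega J\rangle^2\le C\,e^\top(I-S)\Sigma(I-S)e\le C\sup_{t\ge0}t(1-\varphi(t))^2\le2C\tau^2 .
$$

Let $(\lambda_i,e_i)$ and $(\lambda_j',e_j')$ be orthonormal eigenpairs of $A$ and $A'$. Then

$$
\|\varphi(A)-\varphi(A')\|_F^2=\sum_{i,j}\big(\varphi(\lambda_i)-\varphi(\lambda_j')\big)^2\langle e_i,e_j'\rangle^2 .
$$

The same identity holds for the identity function in place of $\varphi$, and $\varphi$ is $\tau^{-2}$-Lipschitz. ∎

### A.4 Proof of the Theorems

**Step 1: Counting.** Each empirical Fisher matrix has trace at most $B^2$, so $\dim V\le B^2/\tau^2$. A node has at most $(C/(\tau\xi))^{B^2/\tau^2}$ children. The logarithm of the number of candidates is thus at most $CK^2\tau^{-2}\log(1/\tau)\le M$.

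By Lemma 3, all simulated estimates are within $\xi$ with probability $1-\delta/4$, at total cost $e^{CM}\log(1/\delta)$. The required eigenvectors can be computed from the Gram matrix of the sampled scores. This proves Theorem 2.

**Step 2: Sampling error along listed paths.** By the choice of $\zeta$, we may treat the $2Kb\le n$ retained expert pairs as independent. This costs $\delta/4$ in probability.

Condition on the tree, which is independent of the demonstration, and fix a path. Let

$$
\tilde e_k=\Big\|\frac1b\sum_{x\in\mathcal D_k}\nabla_\theta r_{\tilde\theta_k}(x)-\mathbb E_{\rho^*}\nabla_\theta r_{\tilde\theta_k}\Big\| .
$$

The quantities $\tilde\theta_k,\tilde e_{k+1},\dots,\tilde e_K$ depend only on rollouts and on $\mathcal D_{k+1},\dots,\mathcal D_K$. Applying (4) conditionally, once for each batch, gives $\mathbb E\exp(cb\sum_k\tilde e_k^2)\le2^K$. By Markov's inequality and a union bound, with probability $1-\delta/4$ every path satisfies

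$$
\sum_k\tilde e_k^2\le\frac{K+M+\log(4/\delta)}{cb}\le C .\tag{6}
$$

**Step 3: One listed path is close to a solution.** The maps (3) are continuous. Let $(z_k)$ solve (2) for these maps. This solution may depend on all the batches.

Choose a path in the tree as follows. At $\tilde\omega_k$, the vector $\varphi(\hat\Sigma)\nabla_\omega J(z_k)$ lies in $V$ and has norm at most $C$. Follow a grid point within $\xi$ of it. Lemmas 2 and 3 give

$$
\|\tilde\omega_{k+1}-\omega_{k+1}\|\le C\tau^{-2}\big(\|\tilde\omega_k-\omega_k\|+\xi\big).
$$

For small $\tau$, induction yields $\|\tilde\omega_k-\omega_k\|\le\tau^{-3K}\xi$. Each $v_k$ is $C$-Lipschitz, so

$$
\|\tilde\theta_{k-1}-\theta_{k-1}\|\le C\big(\|\tilde\theta_k-\theta_k\|+\|\tilde\omega_k-\omega_k\|+\xi\big).
$$

Backward induction yields $\|\tilde\theta_k-\theta_k\|\le\tau^{-4K}\xi$. Both distances are at most $\tau$.

**Step 4: Some candidate is stationary.** Lemma 2 gives $e_{k,1}\le C\tau$. Step 3 and Assumption 3 give $e_{k,2}\le\tilde e_k+2B\tau$. By (6),

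$$
\sum_ke_k^2\le C(1+K\tau^2)\le C.
$$

Lemma 1 now gives an index $k$ with $\mathcal G(z_k)\le C/\sqrt K\le C\tau$. Since $\mathcal G$ is Lipschitz, the corresponding candidate also has $\mathcal G\le C\tau$.

**Step 5: Validation.** The candidates are independent of the validation batch. At each candidate, its gradient error exceeds $B\sqrt{8/K}$ with probability at most $2e^{-b}\le e^{-M}\delta/4$. Hence, with probability $1-\delta/4$, all estimates of $\mathcal G$ are within $C\tau$. The returned point then has $\mathcal G\le C\tau\le\epsilon$. The four failure probabilities sum to $\delta$. ∎

## Appendix B. Proofs of Theorems 3 and 4

Notation in this appendix is independent of Appendix A. Throughout, $h>0$ is below a small absolute constant.

Call $(X,Y)$ an *$e$-solution* of $f$ on $\mathcal X\times\mathcal Y$ if, for all feasible $X',Y'$,

$$
\langle\nabla_Xf,X-X'\rangle\le e,\qquad\langle\nabla_Yf,Y'-Y\rangle\le e .
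$$

Suppose both sets have diameter at most $R$. For $X^+=\Pi_{\mathcal X}(X-\nabla_Xf)$, the projection inequality gives $\langle\nabla_Xf,X^+-X'\rangle\le R\|X-X^+\|$, and similarly for $Y$. Hence

$$
\text{an }\epsilon\text{-stationary point is an }\epsilon\,(R+\sup\|\nabla f\|)\text{-solution.}\tag{7}
$$

### B.1 A Hidden Curve

Let $\varrho=10^3h\le1/4$. Choose a set $\mathcal C$ of unit vectors in $\mathbb R^m$, called codewords, with pairwise distances at least $\varrho$ and $|\mathcal C|\ge\varrho^{-(m-1)}$. To obtain one, lift a maximal packing of the unit ball of $\mathbb R^{m-1}$ to a hemisphere. Put $N=\lfloor|\mathcal C|^{1/2}\rfloor$.

We work in $\mathcal H=\mathbb R\oplus(\mathbb R^m)^5$. Let $c_0$ be the unit vector of the first summand. Draw a uniformly random sequence of $N$ distinct codewords. Let $c_i$ be the $i$-th of them, placed in block $i\bmod5$.

Set $\phi(t)=\sin^2(\pi t/3)$ on $[0,3]$ and $\phi=0$ elsewhere. Define

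$$
\gamma(t)=\sum_{i=0}^N\phi(t-i)c_i,\qquad\tfrac14\le t\le N+1 .
$$

At most three terms are nonzero, and they are orthogonal. Thus $\|\gamma\|\le2$, $\|\gamma'\|\le2$, and $\gamma'$ is $C$-Lipschitz.

Write $i(t)=\lfloor t-\frac14\rfloor$, so that $\phi(t-i(t))\ge1/15$. On $[1/8,11/8]$ we have $\phi'\ge1/4$. Consequently, for $s$ in the domain with $|s-t|\le1/8$,

$$
\langle c_{i(t)},\gamma'(s)\rangle\ge\tfrac14,\qquad\langle c_{i(t)},\gamma(\tfrac14)\rangle\le\langle c_{i(t)},\gamma(s)\rangle .\tag{8}
$$

For the second inequality, the left side is zero if $i(t)\ge1$. If $i(t)=0$, use the monotonicity of $\phi$.

We also have

$$
\|\gamma(t)-\gamma(s)\|\ge\min\{|t-s|/4,\,25h\}.\tag{9}
$$

To see this, let $s<t$ and $i=i(t)$, and project onto the block of $c_i$. The projection of $\gamma(t)$ is $\phi(t-i)c_i$. If that of $\gamma(s)$ is $\phi(s-i)c_i$, the distance is at least $\min\{t-s,1/8\}/4$. Otherwise it is a positive multiple of another codeword, and the distance is at least $\frac1{15}\cdot\frac\varrho2>25h$.

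Sample the curve at $t_j=\frac14+jh$ for $0\le j\le\bar j$, where $\bar j$ is the last admissible index. Put $p_j=\gamma(t_j)$. Extend this by $p_j=p_0$ for $j<0$ and $p_j=p_{\bar j}$ for $j>\bar j$. By (9), for indices in $[0,\bar j]$,

$$
|j-l|>40\quad\Longrightarrow\quad\|p_j-p_l\|\ge10.25h .\tag{10}
$$

Call $w\in\mathcal H$ *terminal* if $\|w-p_j\|\le5h$ for some $j>\bar j-120$.

### B.2 Weights and Targets

For $0\le j\le\bar j$, take smooth radial cutoffs $a_j,b_j:\mathcal H\to[0,1]$ centered at $p_j$. The function $a_j$ is $1$ within distance $3h$ and $0$ beyond $4h$. The function $b_j$ is $1$ within $4h$ and $0$ beyond $5h$. Their first and second derivatives are $O(1/h)$ and $O(1/h^2)$. Attach targets to weights as follows.

| Type | Weight | Target |
|---|---|---|
| forward | $a_j$ | $p_{j+80}$ |
| backward | $b_j\prod_l(1-a_l)$ | $p_{j-80}$ |
| default | $\prod_l(1-b_l)$ | $p_0$ |

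The weights sum to at least one, since $\sum a_j\ge1-\prod(1-a_j)$ and likewise for $b_j$. A target is *active* at $w$ if its weight is positive there.

**Lemma 4.** *A nonterminal $w$ is at distance at least $h$ from the convex hull of its active targets.*

*Proof.* Suppose $q$ lies in the hull and $\|w-q\|<h$. If all $b_j(w)$ vanish, then $q=p_0$, which contradicts $b_0(w)=0$. So fix $j$ with $b_j(w)>0$. Then $j\le\bar j-120$ and $\|q-p_j\|<6h$.

By (10), active forward targets have indices in $[j+40,j+120]$. Active backward targets have indices in $[j-120,j-40]$. Put $e=c_{i(t_j)}$. Since $120h\le1/8$, (8) applies to these targets.

*Case 1: the default is inactive, or $j\le120$.* Every active target is a sample point whose parameter is within $120h$ of $t_j$. By Taylor's theorem, $q$ is within $Ch^2$ of the curve point at the averaged parameter. That point is within $h$ of some $p_l$. Thus $\|w-p_l\|\le3h$ and $a_l(w)=b_l(w)=1$. Only forward targets are then active. By (8), $\langle e,q-p_j\rangle\ge10h$, a contradiction.

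*Case 2: the default is active and $j>120$.* No forward target is active, because $a_l(w)>0$ implies $b_l(w)=1$. By (8), every active backward target $p$, and also $p=p_0$, satisfies $\langle e,p-p_j\rangle\le-10h$. The same holds for $q$, a contradiction. ∎

Color the forward weights by $j\bmod41$. Do the same for the backward weights with new colors, and give the default its own color. There are $83$ colors. By (10), weights of the same color have separated supports. Each color $\nu$ therefore has a total weight $\alpha_\nu(w)\in[0,1]$ and a target $T_\nu(w)$ that is locally constant near the support of $\alpha_\nu$. Define

$$
g(w)=\frac{\sum_\nu\alpha_\nu(w)T_\nu(w)}{\sum_\nu\alpha_\nu(w)} .
$$

At most $41$ indices $j$ contribute at any point. Hence the first and second derivatives of $\alpha_\nu$ and $g$ are $O(1/h)$ and $O(1/h^2)$. The map $g$ takes values in the ball $\mathcal B\subset\mathcal H$ of radius $2$. By Lemma 4, $\|w-g(w)\|\ge h$ unless $w$ is terminal.

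### B.3 The Pair Function

On $\mathcal B\times\mathcal B$, let

$$
A_\kappa(x,y)=\langle x-g(x),x-y\rangle+\frac\kappa2\|x-y\|^2,
$$

where $x$ minimizes and $y$ maximizes. This is the gadget adapted from Bernasconi and Castiglioni (2026). Put $\Lambda=h^{-5}$.

**Lemma 5.** *Let $(x,y)$ be an $e$-solution of $A_\kappa$.*

*(a) If $|\kappa|\le1$, $e\le h^2/4$ and $x$ is nonterminal, then $\|x-y\|\ge h/4$.*

*(b) If $|\kappa|=\Lambda$, then $|A_\kappa(x,y)|\le64/\Lambda+3e$.*

*Proof.* Write $u=x-g(x)$ and $v=x-y$. Then $\|u\|\le4$ and $\nabla_yA_\kappa=-u-\kappa v$.

(a) Testing $y'=g(x)$ gives

$$
e\ge\langle u+\kappa v,u-v\rangle\ge\|u\|^2-2\|u\|\|v\|-\|v\|^2 .
$$

If $\|v\|<h/4\le\|u\|/4$, the right side is at least $7h^2/16$, a contradiction.

(b) If $\kappa=-\Lambda$, testing $y'=x$ gives $\Lambda\|v\|^2-\langle u,v\rangle\le e$. If $\kappa=\Lambda$, testing $x'=y$ gives

$$
\langle u,v\rangle+\langle(I-Dg(x))v,v\rangle+\Lambda\|v\|^2\le e .
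$$

Since $\|Dg\|\le C/h\le\Lambda/2$, both cases imply $\frac\Lambda2\|v\|^2\le4\|v\|+e$. Using $4\|v\|\le\frac\Lambda4\|v\|^2+16/\Lambda$, we get $\Lambda\|v\|^2\le64/\Lambda+4e$. Therefore

$$
|A_\kappa|\le\tfrac34\Lambda\|v\|^2+16/\Lambda\le64/\Lambda+3e .\qquad∎
$$

### B.4 The Objective

Choose smooth functions $\sigma$ and $\kappa$ on $(-5,5)$ as follows.

- The switch $\sigma\in[0,1]$ equals $1$ for $|t|\le4$ and $0$ for $|t|\ge4.5$. Its first two derivatives are $O(1)$.
- The coupling $\kappa$ is nondecreasing. It equals $t/3$ for $|t|\le3$ and $\pm\Lambda$ for $\pm t\ge4$. Its first two derivatives are $O(\Lambda)$.

Extend both with period $10$. The jumps of $\kappa$ lie inside intervals where $\sigma=0$.

Make two copies of each color, with offsets $o_\nu=0$ and $o_\nu=5$. From now on, $\nu$ ranges over these $166$ copies. The variables are

$$
X=(w,(x_\nu)_\nu)\in\mathcal X=\mathcal B^{167},\qquad Y=(y_\nu)_\nu\in\mathcal Y=\mathcal B^{166}.
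$$

With $\Gamma=h^{-11}$, define

$$
\vartheta_\nu=\frac\Gamma2\|w-T_\nu(w)\|^2+o_\nu,\qquad s_\nu=\alpha_\nu(w)\,\sigma(\vartheta_\nu),
$$

$$
f(X,Y)=\sum_\nu s_\nu^2\,A_{\kappa(\vartheta_\nu)}(x_\nu,y_\nu).\tag{11}
$$

A term is zero outside the support of $\alpha_\nu$. The formula defines a smooth function on the whole space. For $\|X\|,\|Y\|\le30$, the chain rule bounds $f$ and its first two derivatives by $h^{-C}$, independently of $m$.

**Lemma 6.** *At every $h^{15}$-solution of (11), either $w$ or some $x_\nu$ is terminal.*

*Proof.* Suppose none is terminal. If $s_\nu>0$, the pair $(x_\nu,y_\nu)$ is an $h^{15}/s_\nu^2$-solution of its pair function. Write $A_\nu$ for the value of that function, so $|A_\nu|\le C\Lambda$. Differentiating (11) gives

$$
\frac{\nabla_wf}{\Gamma}=\sum_\nu\lambda_\nu(w-T_\nu)+\sum_\nu2\alpha_\nu s_\nu\sigma'(\vartheta_\nu)A_\nu\,(w-T_\nu)+\frac2\Gamma\sum_\nu s_\nu\sigma(\vartheta_\nu)A_\nu\nabla\alpha_\nu,
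$$

where

$$
\lambda_\nu=\tfrac12s_\nu^2\,\kappa'(\vartheta_\nu)\|x_\nu-y_\nu\|^2\ge0 .
$$

The third sum has norm at most $C\Lambda/(h\Gamma)=Ch^5$. A nonzero term in the second sum has $|\kappa|=\Lambda$. For such a term, Lemma 5(b) gives

$$
s_\nu|A_\nu|\le Cs_\nu\min\Big\{\Lambda,\ \frac1\Lambda+\frac{h^{15}}{s_\nu^2}\Big\}\le C\Big(\frac1\Lambda+\sqrt{\Lambda h^{15}}\Big)\le Ch^5 .
$$

So the second sum also has norm at most $Ch^5$.

Some color has weight at least $1/83$. One of its two copies has $\vartheta_\nu\in[-3,3]$ modulo $10$. For this copy, $s_\nu\ge1/83$, $|\kappa|\le1$ and $\kappa'=1/3$. Lemma 5(a) then shows that $\bar\lambda=\sum_\nu\lambda_\nu\ge ch^2$.

The point $\bar T=\sum_\nu\lambda_\nu T_\nu/\bar\lambda$ is a convex combination of active targets. Hence $\bar T\in\mathcal B$, and $\|w-\bar T\|\ge h$ by Lemma 4. Testing $w'=\bar T$ gives

$$
h^{15}/\Gamma\ge\bar\lambda\|w-\bar T\|^2-Ch^5\ge ch^4-Ch^5 .
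$$

This is false for small $h$. ∎

Expanding (11) in $Y$ gives

$$
f(X,Y)=\langle\Phi(X),\Psi(Y)\rangle,\qquad\Psi(Y)=\big(1,(y_\nu)_\nu,(\|y_\nu\|^2)_\nu\big).\tag{12}
$$

Only $\Phi$ depends on the hidden curve. On the same bounded region, $\Phi$ and its first two derivatives are bounded by $h^{-C}$.

### B.5 Finding a Terminal Point

**Lemma 7.** *Suppose an algorithm evaluates $\Phi$ and its derivative at no more than $N/7000-1$ points. Then its output has a terminal $w$ or $x_\nu$ with probability at most $1/4$.*

*Proof.* We give the algorithm $c_1$ and a stronger oracle. A *lookup* names a codeword. If it is the $i$-th codeword of the hidden sequence, the oracle returns the sequence through position $\min\{i+1,N\}$. Otherwise it reports failure.

Suppose $\|w-p_j\|\le5h$ and $i=i(t_j)\ge1$. The corresponding block of $w$ is within $5h$ of $\phi(t_j-i)c_i$, and $\phi(t_j-i)\ge1/15$. After normalization, this block is within $150h<\varrho/2$ of $c_i$. Its nearest codeword is therefore $c_i$. The points $p_j$ and $p_{j\pm80}$ involve no codeword after position $i+1$. If $i=0$, they are known from the start.

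Looking up the nearest codeword in each of the five blocks thus determines all weights, their derivatives, and the active targets at $w$. One evaluation of $\Phi$ and its derivative costs at most $5\cdot167=835$ lookups. A terminal point has $i(t_j)=N$. Another $835$ lookups turn a successful output into a lookup of the last codeword. The total is at most $N/8$.

Call a lookup *lucky* if it names a member of the sequence that has not yet been returned. Until the first lucky lookup, the unrevealed members are uniform distinct draws from the codewords neither returned nor looked up. Each lookup is therefore lucky with conditional probability at most $N/(|\mathcal C|-2N)\le2/N$. Some lookup is lucky with probability at most $1/4$.

Without a lucky lookup, the known prefix grows by at most one at a time and never reaches position $N$. ∎

### B.6 Proof of Theorem 3

We first replace the products of balls by single balls. Take the largest $m$ with $167(5m+1)\le d$. Embed $\mathcal X$ and $\mathcal Y$ in $\mathbb R^d$ by appending zeros, and let $f$ ignore the added coordinates. Both sets lie in the ball of radius $30$. Let $L=h^{-C}$ bound $f$ and its first two derivatives on the product of two such balls. On this product, define

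$$
\tilde f=f+\frac{\Gamma'}2\operatorname{dist}(X,\mathcal X)^2-\frac{\Gamma'}2\operatorname{dist}(Y,\mathcal Y)^2,\qquad\Gamma'=CL^3h^{-30}.
$$

Let $(X,Y)$ be an $h^{15}/2$-solution of $\tilde f$, and let $\bar X,\bar Y$ be its projections onto $\mathcal X,\mathcal Y$. Testing $X'=\bar X$ gives $\Gamma'\|X-\bar X\|^2\le60L+1$. The same bound holds for $Y$.

For $X'\in\mathcal X$ we have $\langle X-\bar X,X-X'\rangle\ge0$. Hence $\langle\nabla_Xf(X,Y),X-X'\rangle\le h^{15}/2$, and similarly for $Y$. Replacing $(X,Y)$ by $(\bar X,\bar Y)$ changes these expressions by at most $O(L\sqrt{L/\Gamma'})$. This is at most $h^{15}/2$ when the constant in $\Gamma'$ is large. Thus $(\bar X,\bar Y)$ is an $h^{15}$-solution of $f$.

The function $\hat f(x,y)=h^{C_1}\tilde f(30x,30y)$ belongs to $\mathcal F_d$ for an absolute constant $C_1$. By (7), there is an absolute $C_2$ such that any $h^{C_2}$-stationary point of $\hat f$ gives an $h^{15}/2$-solution of $\tilde f$. By Lemma 6, it reveals a terminal point without further queries.

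Take $h=\epsilon^{1/C_2}$. By (12) and Lemma 7, success with probability $1/2$ requires more than $N/7000-1$ queries. For small $\epsilon$ we have $\varrho\le\sqrt h$, so $N\ge\frac12h^{-(m-1)/4}$. Since $m-1\ge cd$ for $d\ge d_0$, the lower bound in (i) follows.

For the upper bound, Brouwer's theorem applied to the projected gradient map gives a zero of $\mathcal G$. Since $\mathcal G$ is $C$-Lipschitz, it suffices to search a $c\epsilon$-net, which has at most $(C/\epsilon)^{2d}$ points.

For (ii), fix $h$, replace $\mathbb R^m$ by $\ell_2$, and use an infinite orthonormal sequence of codewords. The curve is defined for all $t\ge1/4$, and no point is terminal. By (10), all sums and products remain locally finite. The estimates of Sections B.1–B.4 and the reduction above use only the inner product and do not depend on $m$. An $h^{C_2}$-stationary point would therefore contradict Lemma 6. ∎

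### B.7 Proof of Theorem 4

Fix $h$ to be an absolute constant. The vectors in (12) have $D=\Theta(m)$ coordinates. Let $C_3$ bound each coordinate of $\Phi$ and $\Psi$, together with its first two derivatives.

The MDP has states $\{1,\dots,D\}$ and actions $\{-1,1\}$. Every state is drawn uniformly, independently of the past. The expert chooses actions uniformly. Take $\mathcal W=\mathcal X$, $\Theta=\mathcal Y$, $R_1=R_2=0$, and

$$
\pi_X(a|s)=\frac12+\frac{a\,\Phi_s(X)}{4C_3},\qquad r_Y(s,a)=\frac{a\,\Psi_s(Y)}{C_3}.
$$

All action probabilities lie in $[1/4,3/4]$, and every chain mixes in one step. Assumptions 1–3 therefore hold with absolute constants. The reward has degree two in $Y$, and its expectation under the expert is zero. Thus

$$
F(X,Y)=\frac{f(X,Y)}{2C_3^2D}.
$$

By (7), an $\epsilon$-stationary point of $F$ is a $CD\epsilon$-solution of $f$. Choose $m=\lfloor c/\epsilon\rfloor$ with $c$ small enough that $CD\epsilon\le h^{15}$. By Lemma 6, such a point has a terminal block.

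The MDP, the expert and the reward model do not depend on the hidden curve. Evaluating the policy and its gradient at one parameter, even in all states at once, is one evaluation in Lemma 7. More than $N/7000-1\ge e^{c'/\epsilon}$ evaluations are therefore required. ∎
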